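\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\ASW}{\mathrm{ASW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoSink}{\mathrm{PoSink}}
\newcommand{\E}{\mathbb{E}}

\title{\bf When Does Seeking Diversity Lead to Integration?\\ The Price of Sinking in Diversity-Seeking Jump Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a diversity-seeking jump game, agents occupy the nodes of a connected network and jump to empty nodes to increase their fraction of neighbors of a different type. When all agents are strategic and the types have equal size, every equilibrium is known to have average utility at least $1/2$. We study what such agents achieve when they best-respond in random order, whether or not they ever reach an equilibrium. For $n$ agents, a fixed number of equal-size types, and at most $\rho$ nodes per agent, we show that the worst-case ratio of the optimal to the long-run welfare is $\exp(\Theta(\min\{\rho,\ln n\}))$, up to constant factors. In particular, if $\rho$ is bounded, then the time-averaged utility per agent is at least a positive constant after $O(n\log n)$ steps, on every network and from every initial placement. The same holds for any $\rho$ on planar networks. In contrast, there are networks with $O(n\log n)$ nodes and almost perfectly integrated initial placements from which the agents segregate themselves: with probability one, their long-run average utility is $n^{-\Omega(1)}$, although an equilibrium with utility $1$ for everyone exists. We also settle two open questions on convergence. The game is not weakly acyclic on trees, and, contrary to a conjecture, it is not a potential game on spiders.
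\end{abstract}

\section{Introduction}
Schelling \cite{schelling} asked what a city looks like after its residents have repeatedly relocated according to simple local preferences. He found that a mild preference for similar neighbors is enough to produce strong segregation. Computer scientists have since analyzed his random process \cite{brandt,immorlica}, and have recast it as a strategic game on a graph \cite{agarwal,chauhan,echzell}.

Narayanan, Sabbagh and Voudouris \cite{nsv} reversed the preference. In their \emph{diversity-seeking jump games}, an agent wants as large a fraction of its neighbors as possible to be of a type different from its own. The social welfare then measures integration directly. They proved that, with $k$ equal-size types of strategic agents, every equilibrium has average utility at least $1-1/k$.

This suggests that a taste for diversity produces an integrated city. However, a guarantee for equilibria applies only if the agents get to one, and the same paper shows that their moves can cycle. Schelling's question, about the outcome of the moves themselves, therefore remained unanswered for diversity-seeking agents.

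\subsection{Our Contribution}
We study the dynamics in which, at each step, a uniformly random agent plays a best response. All agents are strategic and the topology is connected. We measure efficiency by the \emph{price of sinking} \cite{gmv}, the ratio of the optimal welfare to the long-run average welfare from the worst initial assignment.

We first show, in Section~\ref{sec:trees}, that equilibria cannot be relied on even in the simplest topologies. There is a tree with a single empty node, and an assignment on it, from which no sequence of improving moves leads to an equilibrium. There is also a nine-node spider with an improving response cycle. The first example answers a question of \cite{nsv}, and the second refutes a conjecture made there.

Our main result (Theorem~\ref{thm:main}) determines the worst-case price of sinking for any fixed number of equal-size types. With $n$ agents and at most $\rho n$ nodes it is
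\[
\exp\bigl(\Theta(\min\{\rho,\ln n\})\bigr),
\]
up to constant factors. Thus integration is guaranteed on all topologies exactly when the number of nodes per agent is bounded. The price of anarchy, in contrast, is at most $2$ for every $\rho$.

The upper bound is in Section~\ref{sec:upper}. For equal-size types, from every initial assignment, the expected time-averaged utility per agent is $e^{-O(\rho)}$ after $O(n\log n)$ steps. It is also $\Omega(1/d)$ after $O(n)$ steps if all $n$-node subgraphs have average degree at most $d$, which covers trees, grids and planar graphs with any number of empty nodes. These bounds need no convergence, and they extend to unequal types with constants that depend on the share of the largest type.

The lower bound, in Section~\ref{sec:lower}, is a counterpart of Schelling's paradox for agents who want only neighbors unlike themselves. We construct games with $O(n\log n)$ nodes that have a perfectly integrated equilibrium. Nevertheless, from suitable initial assignments, including an almost perfectly integrated one, the long-run average utility is $O(n^{-1/112})$ with probability one, under every tie-breaking rule. Every move in these games ends in an almost ideal neighborhood, but a few later arrivals of the mover's own type soon spoil it. The construction prescribes the initial positions of a vanishing fraction of the agents. It is an asymptotic worst case, and we have not optimized its exponents.

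\subsection{Related Work}
The closest work is \cite{nsv}. Besides bounding the price of anarchy, it proves that equilibria exist on trees when all agents are strategic. It also proves convergence on graphs of maximum degree $2$, and on spiders and regular graphs with one empty node. We reuse two of its ideas: the averaging argument behind its price of anarchy bound (our Lemma~\ref{lem:offer}) and its three-node cycling gadget (in Theorem~\ref{thm:tree}). Existence, convergence and the quality of equilibria have also been studied for variety-seeking \cite{variety} and single-peaked \cite{peaked} utilities. Alimi et al.\ \cite{alimi} prove convergence when agents choose shared resources rather than nodes of a graph. Kreisel et al.\ \cite{kreisel} replace stubborn agents by strategic ones in hardness proofs for similarity-seeking games, and our anchors serve a similar purpose. We know of no earlier bound on the price of sinking of a Schelling jump game on general graphs.

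Goemans, Mirrokni and Vetta \cite{gmv} introduced the price of sinking and showed that it can far exceed the price of anarchy in valid-utility games. Konda, Chandan and Marden \cite{konda} showed that smoothness alone does not bound it.

Segregation among agents who favor integration has been observed before. Pancs and Vriend \cite{pancs} and Zhang \cite{zhang} consider agents whose ideal neighborhood is evenly mixed. Muldoon, Smith and Weisberg \cite{muldoon} simulate agents who prefer to be in the minority and who care about their wider community. In our setting, utility strictly increases with the fraction of different-type neighbors, and no equilibrium is segregated when the types have equal size. The segregation that we find is caused entirely by the failure to converge.

\section{The Model and Notation}
A game has $n$ strategic agents, partitioned into $k\ge2$ nonempty \emph{types}, and a connected \emph{topology} $G=(V,E)$ with $|V|>n$. An \emph{assignment} $C$ places the agents on distinct nodes. The \emph{utility} of an agent is the fraction of its neighboring agents whose type differs from its own, or $0$ if it has no neighboring agent. The \emph{social welfare} $\SW(C)$ is the sum of the utilities, and $\OPT\le n$ is its maximum.

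The types are \emph{symmetric} if each has $n/k$ agents. We write $\gamma=1-n_{\max}/n$, where $n_{\max}$ is the size of the largest type. For symmetric types, $\gamma=1-1/k\ge1/2$.

\subsection{Equilibria and Dynamics}
An \emph{improving move} is a jump to an empty node that strictly increases the mover's utility. An \emph{equilibrium} is an assignment with no improving move. A game is a \emph{potential game} if no sequence of improving moves cycles. It is \emph{weakly acyclic} if from every assignment some sequence of improving moves leads to an equilibrium.

The \emph{random best-response dynamics} start from an assignment $C_0$. In step $t\ge1$, an agent is \emph{activated}, chosen uniformly and independently of the past. If it has an improving move, it jumps to an empty node that maximizes its utility. The resulting assignment is $C_t$, the assignment at \emph{time} $t$. Ties are broken by an arbitrary rule, which may be random and may depend on the past.

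\subsection{Price of Sinking}
The average welfare over $T$ steps is
\[
\ASW_T=\frac1T\sum_{t=0}^{T-1}\E[\SW(C_t)].
\]
The \emph{price of sinking} of a game is the supremum of $\OPT/\liminf_{T\to\infty}\ASW_T$ over initial assignments and tie-breaking rules. This is a time-average form of the notion in \cite{gmv}, with time counted in activations. We write $\PoSink_k(n,\rho)$ for its supremum over games with $n$ agents, $k$ symmetric types and $|V|\le\rho n$.

\section{Non-Convergence in Tree Topologies}\label{sec:trees}
Every game on a tree has an equilibrium \cite{nsv}, but the agents may be unable to reach one.

\begin{theorem}\label{thm:tree}
There is a game on a tree, with two symmetric types and one empty node, that is not weakly acyclic.
\end{theorem}

\begin{proof}
Take nodes $v_1,v_2,v_3$ and the edge $v_1v_2$. Attach to them new occupied nodes, called supports: one red and two blue to $v_1$, three red and five blue to $v_2$, and five red and six blue to $v_3$. Give every support two leaves of the opposite color, and give one red support six more blue leaves. Join a red support of $v_2$ to a blue support of $v_3$. Finally, place red agents on two of $v_1,v_2,v_3$. The result is a tree with $37$ agents of each color and one empty node.

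The leaves have utility $1$. The supports have utility at least $2/3$, and the empty node offers them at most $2/3$. So only the last two agents can move. Such an agent gets $2/3$ at $v_1$ if $v_2$ is empty, and $1/2$ otherwise. It gets $5/8$ at $v_2$ if $v_1$ is empty, and $5/9$ otherwise. It gets $6/11$ at $v_3$. Since $1/2<6/11<5/9<5/8<2/3$, there is always exactly one improving move, and the occupied pair cycles through $\{v_1,v_2\}$, $\{v_2,v_3\}$ and $\{v_1,v_3\}$.
\end{proof}

A \emph{spider} is a tree with exactly one node of degree at least $3$. Games on spiders were conjectured in \cite{nsv} to be potential games for any number of empty nodes.

\begin{theorem}
There is a game on a spider, with two symmetric types and three empty nodes, that is not a potential game.
\end{theorem}

\begin{proof}
The center $c$ has two legs $p_1p_2p_3$ and $q_1q_2q_3$, where $p_1$ and $q_1$ are adjacent to $c$. It also has two single-node legs, holding one red and one blue agent. Place blue agents on $c,p_3$ and red agents on $p_2,q_3$. The following moves are improving, in this order.
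\begin{center}
\begin{tabular}{lccccc}
\toprule
Move & $q_3\to p_1$ & $p_2\to q_1$ & $c\to q_2$ & $p_1\to c$ & $q_1\to q_3$\\
Utility & $0\to1/2$ & $1/2\to1$ & $3/4\to1$ & $0\to1/3$ & $1/2\to1$\\
\bottomrule
\end{tabular}
\end{center}
They leave red agents on $c,q_3$ and blue agents on $q_2,p_3$. This is the initial assignment with the colors and the legs exchanged, so the moves can be continued forever.
\end{proof}

\section{Integration Without Convergence}\label{sec:upper}
We start from the fact that a random agent does well immediately after its activation.

\begin{lemma}\label{lem:offer}
In every assignment, a uniformly random agent has expected utility at least $\gamma$ after playing a best response. In particular, every equilibrium has welfare at least $\gamma n$.
\end{lemma}

\begin{proof}
Since $G$ is connected, some empty node $v$ has an occupied neighbor. Let $f_i$ be the fraction of the agents adjacent to $v$ that are of type $i$. An agent of type $i$ gets at least $1-f_i$ by jumping to $v$, whether or not it is adjacent to $v$. The average of this quantity over the agents is at least $1-\sum_i f_i\,n_{\max}/n=\gamma$.
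\end{proof}

This utility can later be lost in two ways. Different-type neighbors may leave, but on average half of them stay until the agent's next activation. Alternatively, the neighborhood may grow. Neighborhoods shrink only at a bounded rate, so they cannot keep growing quickly unless many nodes are available.

\begin{theorem}\label{thm:upper}
Consider any game with $|V|\le\rho n$, any initial assignment and any tie-breaking rule. Suppose that $\mu=\gamma/2-n/T$ is positive. Then
\[
\frac{\ASW_T}{n}\ \ge\ \mu\,\exp\left(-\frac{\rho}{\mu}\Bigl(2\ln2+\frac{n\ln n}{T}\Bigr)\right).
\]
If every $n$-node subgraph of $G$ has average degree at most $d$, then also $\ASW_T/n\ge\mu^2/d$.
\end{theorem}

\begin{proof}
For a step $t$, let $v_t$ be the node of the activated agent in $C_t$, and let $t'$ be the next step that activates this agent. Let $d_t$ and $d'_t$ be the numbers of occupied neighbors of $v_t$ in $C_t$ and in $C_{t'-1}$. Count the agent's different-type neighbors in $C_t$ that are not activated between steps $t$ and $t'$. Let $X_t\in[0,1]$ be this count divided by $d_t$, with $X_t=0$ if $d_t=0$. Each neighbor avoids activation with probability $1/2$, so $\E[X_t]\ge\gamma/2$ by Lemma~\ref{lem:offer}.

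All sums below range over the steps $t$ with $t'\le T$ and $X_t>0$. For these, $d_t,d'_t\ge1$. At most $n$ of the first $T$ steps have $t'>T$, so
\[
\nu:=\frac1T\,\E\sum X_t\ \ge\ \mu .
\]
The agent activated in step $t'$ has utility at least $X_td_t/d'_t$ in $C_{t'-1}$. The map $t\mapsto t'$ is injective, and the agent activated in any fixed step $s$ has expected utility $\E[\SW(C_{s-1})]/n$ in $C_{s-1}$. Hence
\begin{equation}\label{eq:key}
\frac{\ASW_T}{n}\ \ge\ \frac1T\,\E\sum X_t\,\frac{d_t}{d'_t}.
\end{equation}

For the second bound, the agent activated in a fixed step has at most $d$ neighbors in expectation just before that step. Thus $\E\sum d'_t\le Td$. By the Cauchy--Schwarz inequality,
\[
(T\nu)^2\le\Bigl(\E\sum\sqrt{X_t}\Bigr)^2\le\Bigl(\E\sum X_t/d'_t\Bigr)\,Td .
\]
Together with \eqref{eq:key}, this gives $\ASW_T/n\ge\nu^2/d\ge\mu^2/d$.

For the first bound, let $\psi_v=\ln\max\{1,\delta_v\}$, where $\delta_v$ is the current number of occupied neighbors of node $v$. This quantity can fall only if $\delta_v\ge2$ and one of these neighbors is activated. Its expected fall in one step is therefore at most
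\[
\frac{\delta_v}{n}\ln\frac{\delta_v}{\delta_v-1}\le\frac{2\ln2}{n}.
\]
Since $0\le\psi_v\le\ln n$, the expected sum of all its rises in $T$ steps is at most $2T\ln2/n+\ln n$.

Let $\Gamma_t=\max\{0,\ln(d'_t/d_t)\}$. This is at most the sum of the rises of $\psi_{v_t}$ strictly between steps $t$ and $t'$. For a fixed node these intervals are disjoint. Summing over the nodes gives $\E\sum\Gamma_t\le Tg$, where $g=\rho(2\ln2+n\ln n/T)$. Applying Jensen's inequality to \eqref{eq:key} with weights $X_t$, we obtain
\[
\frac{\ASW_T}{n}\ge\frac1T\,\E\sum X_te^{-\Gamma_t}
\ge\nu\exp\Bigl(-\frac{1}{T\nu}\,\E\sum X_t\Gamma_t\Bigr)\ge\nu e^{-g/\nu}\ge\mu e^{-g/\mu}.\qedhere
\]
\end{proof}

Substituting $\gamma\ge1/2$ gives the following. One may always take $d=n$, and $d=6$ for planar graphs.

\begin{corollary}\label{cor:upper}
For symmetric types, $\ASW_T\ge n/(25d)$ whenever $T\ge20n$, and $\ASW_T\ge e^{-8\rho}n/5$ whenever $T\ge20n\max\{1,\ln n\}$. The price of sinking is at most $\min\{4e^{6\rho},16d\}$.
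\end{corollary}

\section{Segregation of Diversity-Seeking Agents}\label{sec:lower}
We now show that the exponential dependence on $\rho$ is necessary.

\begin{theorem}\label{thm:lower}
For every $k\ge2$ there is $x_0$ such that the following holds. Let $x\ge x_0$ be a multiple of $10$, and let $n\ge kx^{112}$ be a multiple of $k$. There is a game with $n$ agents, $k$ symmetric types and at most $700\,n\ln x$ nodes that has these properties.
\begin{enumerate}
\item[(a)] It has an equilibrium with welfare $n$.
\item[(b)] There is a placement of at most $2n/x$ agents such that, for every initial assignment that extends it and every tie-breaking rule, with probability one,
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\SW(C_t)\le\frac{(k+7)\,n}{x}.
\]
\item[(c)] One of the initial assignments in (b) has welfare at least $(1-1/x)n$.
\end{enumerate}
\end{theorem}

We first describe a process with a single type of agent, then embed $k$ copies of it in a game, and finally analyze it. Throughout, $x$ is sufficiently large in terms of $k$.

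\subsection{The Site Process}
Let $N$ be the largest multiple of $x^{110}$ with $N+N/x\le n/k$, and let $W=n/k-N$. Then $N/x\le W\le2N/x$. Set
\begin{gather*}
\ell=\lceil200\ln x\rceil,\qquad m=\ell x,\qquad J=x^3-1,\qquad U=10x^3,\qquad \lambda_j=2U+10j,\\
\sigma=x^{16},\qquad q=x^{18},\qquad B=N/x^{18},\qquad F=N/x^{29},\qquad D=N/x^{60}.
\end{gather*}
Note that $\lambda_{J+1}=3U$.

We define a graph $H$ whose nodes are called \emph{sites}. Each site $v$ has a \emph{base cost} $\beta(v)$ and an \emph{increment} $a(v)$. When $r$ of its neighbors in $H$ are occupied, its \emph{cost} is
\[
c(v)=\beta(v)+a(v)\,r .
\]
In the \emph{site process}, $N$ agents occupy distinct sites. In each step a uniformly random one of them plays a best response, aiming to minimize the cost of its site.

Most sites are \emph{homes}. There are $\ell N$ \emph{cycle homes}, divided into groups $M_1,\dots,M_m$ of size $N/x$. We read the index of $M_j$ modulo $m$. There are also $\ell N$ \emph{reserve homes}, divided into \emph{districts} of size $B$. Every group and every district is divided into \emph{cells} of size $D$.

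The remaining sites are \emph{control sites}. For each \emph{stage} $j\in\{1,\dots,J\}$ there are the following.
\begin{itemize}
\item Each cell of $M_j$ has $m$ \emph{shifters} and $q$ \emph{diluters} of stage $j$, adjacent to all homes of the cell.
\item There are $2UD$ \emph{evictors} of stage $j$, adjacent to all diluters of stage $j$.
\end{itemize}
The reserve has its own control sites.
\begin{itemize}
\item Each reserve cell has one \emph{gate}, adjacent to all homes of the cell.
\item Each district has one \emph{hub}, adjacent to all homes of the district.
\item There are $x^{28}D$ \emph{timers}, adjacent to all gates. We write $z$ for the number of occupied timers.
\end{itemize}
There are no other edges. The costs are given in Table~\ref{tab:costs}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Site & Base cost & Increment & Cost is at most\\
\midrule
gate & $2U-3$ & $1/D$ & $2U-2+z/D$\\
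reserve home & $2U$ & $U$ & $4U$\\
hub & $2U+2$ & $1/B$ & $2U+3$\\
home in $M_i$, $1\le i\le m$ & $\lambda_i$ & $10$ & $x^{22}$\\
shifter of stage $j$ & $\lambda_j+1$ & $1/D$ & $\lambda_j+2$\\
diluter of stage $j$ & $\lambda_j+1$ & $1/D$ & $\lambda_j+2+2U$\\
evictor of stage $j$ & $\lambda_j+4$ & $1/F$ & $\lambda_j+5$\\
timer & $3U-2$ & $1/F$ & $3U-1$\\
\bottomrule
\end{tabular}
\caption{The sites of $H$.}\label{tab:costs}
\end{table}

Each group has $x^{59}$ cells. A cycle home has at most $\lceil J/m\rceil(m+q)\le x^{20}$ neighbors. There are $\ell x^{60}$ gates, $\ell x^{18}$ hubs, at most $2x^{80}$ shifters and diluters, at most $20x^6D$ evictors, and $N/x^{32}$ timers. Since $F\ge x^{81}$, there are at most $F$ control sites in total. These counts justify the last column of the table. No cost ever exceeds $2x^{28}$.

The intended behavior is as follows. In stage $j$, the cheapest empty sites are the homes of $M_j$. Once these fill, a few agents take the diluters, which makes the homes extremely costly. The evictors then fill and gradually drive the agents off the diluters. The shifters stay occupied and raise the cost of $M_j$ from $\lambda_j$ to $\lambda_{j+m}$, so the group can be reused $m$ stages later. At any time, almost all agents are in diluted homes, waiting for their next activation.

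After stage $J$ the process must be restarted. The timers fill and drive the agents off the gates, which opens the reserve. The reserve is cheap enough to draw agents away from the control sites, including the timers. The gates then fill again and a new run begins. The hubs ensure that the timers fill completely. Welfare is high during a restart, but a restart is much shorter than a run.

\subsection{From Sites to a Topology}
The topology has \emph{anchor} sets $A_1,\dots,A_k$, each of $W$ nodes, which form a complete $k$-partite graph. It also has $k$ copies $H_1,\dots,H_k$ of $H$. A site $v$ of $H_i$ is adjacent to $\beta(v)/a(v)$ nodes of $A_i$ and to $\sigma/a(v)$ nodes of each other anchor set. These numbers are integers between $2$ and $\sigma B\le W$. We spread the edges of the homes as evenly as possible over each anchor set. Then each anchor node is adjacent to at most $\lceil2k\ell N\sigma/W\rceil\le x^{18}$ homes, and hence to at most $2kF$ sites. The topology is connected and has at most $3\ell n\le700\,n\ln x$ nodes.

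The placement in Theorem~\ref{thm:lower}(b) fills each $A_i$ with agents of type $i$. It uses $kW\le2n/x$ agents. The other $N$ agents of each type are called \emph{mobile}, and they start on arbitrary sites.

\begin{lemma}\label{lem:embed}
The agents on the anchors never move. From its first activation on, a mobile agent of type $i$ stays in $H_i$. Once all agents have been activated, the mobile agents of type $i$ follow the site process on $H_i$, and such an agent has utility at most $k\sigma/c(v)$ at site $v$.
\end{lemma}

\begin{proof}
Maximizing utility means minimizing the \emph{ratio} of same-type to different-type neighbors. While the anchors are in place, a site $v$ has at most $((k-1)\sigma+2x^{28})/a(v)\le3x^{28}/a(v)$ occupied neighbors.

An agent on an anchor has ratio at most $2kF/W\le2kx^{-28}$. After jumping to a site $v$, it would have at least $\beta(v)/a(v)-1\ge U/(2a(v))$ same-type neighbors. Its ratio would then be at least $U/(6x^{28})>x^{-25}$, so it does not move.

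Consider a mobile agent of type $i$. Since $\ell N>kN$, some reserve home of $H_i$ is empty, and it offers ratio at most $4U/\sigma=40x^{-13}$. Every site of another copy gives ratio at least $\sigma/(3x^{28})=x^{-12}/3$, which is larger. So every activation leaves the agent in $H_i$.

When all mobile agents are in their own copies, the ratio at $v$ is exactly $c(v)/((k-1)\sigma)$. This proves the last assertion.
\end{proof}

\subsection{Analysis of the Site Process}
In this subsection we count only the steps of one site process. The \emph{price} $\pi$ is the minimum cost of an empty site. Some reserve home is always empty, so $\pi\le4U$. Leaving a site can only lower other costs, which gives a rule that we use throughout:
\begin{quote}
An agent activated at price $\pi$ ends the step on a site whose cost is then at most $\pi$.
\end{quote}
In particular, if a site has base cost above $\pi$, then nobody enters it, and its occupant leaves when activated.

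Let $\theta_j=\lambda_j-2$. A state is a \emph{peak} if $\pi\ge\theta_{J+1}=3U-2$, which is the base cost of the timers.

Let $L=\lceil N\ln x\rceil$. We call an event \emph{likely} if it has probability $1-O(x^{-3})$, uniformly over the past and the tie-breaking rule. Among $K$ given agents, the number not activated in $\tau$ given steps has mean $K(1-1/N)^\tau$. This number obeys the usual Chernoff bounds, because the indicators of empty bins in a balls-and-bins experiment are negatively associated \cite{dr}. By a union bound, the following are likely to hold throughout any given period of $3x^3N$ steps.
\begin{enumerate}
\item[(R1)] Every $N$ consecutive steps activate more than $N/2$ distinct agents.
\item[(R2)] Every $L$ consecutive steps activate all but at most $2N/x$ agents.
\end{enumerate}

The first lemma shows that the process moves through the stages in order.

\begin{lemma}\label{lem:stages}
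Suppose that at some time $z\le3D$ and $\pi\ge\theta_j$, where $1\le j\le J$. The following hold from that time up to and including the next peak.
\begin{enumerate}
\item[(i)] The gates, the hubs, and the shifters and evictors of stages before $j$ are all occupied. The diluters of stages before $j$ cost more than $4U$. Moreover, $z\le3D$ and $\pi\ge\theta_j$.
\item[(ii)] An agent activated at a price below $\theta_{j+1}$ ends the step on a control site or in $M_j$.
\item[(iii)] If (R1) holds, then the price reaches $\theta_{j+1}$ within $N$ steps.
\end{enumerate}
\end{lemma}

\begin{proof}
Nobody enters a timer before a peak, so $z\le3D$ persists. Let $K$ be the set of gates, hubs, and shifters and evictors of stages before $j$. These sites cost less than $\theta_j$, so they are occupied initially.

While $K$ is occupied, reserve homes cost $4U$ and diluters of stages before $j$ cost at least $\lambda_1+1+2U>4U$. A cycle home costs at least $\lambda_{j'}$, where $j'\ge j$ is the first index congruent modulo $m$ to that of its group. All other sites outside $K$ have base cost at least $\theta_j$. Hence $\pi\ge\theta_j$.

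An agent on $K$ could therefore gain only by moving to a site whose cost is lowered by its own departure. But a reserve home would still cost at least $3U$, a timer at least $\theta_{J+1}$, and a diluter more than $4U$. For an agent on a shifter of stage $i$, an adjacent home would still cost at least $\lambda_{i+m}-10>\lambda_i+2$. So no agent on $K$ moves, which proves (i).

Part (ii) follows because all homes outside $M_j$ cost at least $\lambda_{j+1}$. If the price stayed below $\theta_{j+1}$ for $N$ steps, then (ii) and (R1) would place more than $N/2$ agents on at most $F+N/x$ sites. This is impossible, which proves (iii).
\end{proof}

Next we show that the process cannot get stuck, whatever its state.

\begin{lemma}\label{lem:recover}
From any state, it is likely that the price reaches $\theta_1$ within $33L$ steps and that a peak occurs within $2x^3N$ steps.
\end{lemma}

\begin{proof}
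Both claims hold once a peak occurs, so consider the process before the first peak, and assume (R1). Nobody enters a timer, and agents on timers leave when activated. The expected number of initial timer agents not activated in $31L$ steps is at most $x^{-3}D$. By Markov's inequality, it is likely that $z\le D$ from then on.

Gates then cost at most $2U-1$, which is below the base cost of every other site. So the number of occupied gates never decreases, and as long as a gate is empty, every activated agent ends on a gate. By (R1), all gates are occupied after $N$ more steps. Now all homes cost at least $\theta_1$. While $\pi<\theta_1$, every activated agent thus ends on a control site, and by (R1) this lasts fewer than $N$ further steps. Finally, apply Lemma~\ref{lem:stages}(iii) for $j=1,\dots,J$.
\end{proof}

Call a cycle home \emph{clean} if all its neighbors in $H$ are empty. A state is \emph{fresh} if $z\le3D$, $\pi\ge\theta_1$, at most $D$ evictors are occupied, and all but at most $N$ cycle homes are clean.

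\begin{lemma}\label{lem:reset}
From any peak, it is likely that a fresh state is reached within $58L$ steps.
\end{lemma}

\begin{proof}
\emph{Phase 1: the timers fill.} At a peak all hubs and shifters are occupied. The following events concerning the next $3F$ steps are likely.
\begin{itemize}
\item More than $F$ distinct agents are activated. Indeed, the mean is at least $2F$.
\item No agent initially on a hub is activated. This fails with probability at most $\ell x^{18}\cdot3F/N$.
\item For each stage and each cell of its group, some agent initially on one of the corresponding $m$ shifters is not activated. Considering three of these agents shows that this fails with probability at most $Jx^{59}(3F/N)^3$.
\end{itemize}
Assume these events, and suppose that some timer is empty before each of the $3F$ steps. Then $\pi\le3U-1$ throughout. No activated agent ends on a reserve home, since these cost at least $3U$.

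Suppose that an activated agent ends on a cycle home $v$. Then $c(v)<3U=\lambda_{J+1}$, so some shifter adjacent to $v$ is empty after the step. Let $i$ be the earliest stage with such a shifter. All shifters of earlier stages adjacent to $v$ are occupied, and so is at least one of stage $i$. Hence $c(v)\ge\lambda_i+10$. The agent could instead have taken, or kept, the empty shifter at cost at most $\lambda_i+2$, a contradiction.

So more than $F$ agents end up on control sites, which is impossible. It is therefore likely that all timers are occupied at some time within $3F$ steps. We restart the clock at the first such time.

\smallskip
\emph{Phase 2: the gates empty.} The expected number of timer agents not activated by time $24L$ is at least $x^4D/2$. It is thus likely that more than $3UD=30x^3D$ of them are not activated. Then gates cost more than $4U$ until time $24L$. During this period nobody enters a gate, and agents on gates leave when activated. Since $e^{-3}<1/20$, it is likely that at most a tenth of the gates are occupied from time $3N$ to time $24L$.

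\smallskip
\emph{Phase 3: the reserve opens.} Call a reserve home \emph{open} if its gate and its hub are both empty. While some open home is empty, we have $\pi\le2U$, so nobody enters a hub. During such a period, and until someone enters a gate, open homes remain open.

Call a district \emph{ready} if its hub is occupied and at least $B/2$ of its homes are empty and have an empty gate. Call a step a \emph{success} if it activates the hub agent of a ready district. This agent can obtain cost $2U$ in its own district, so it moves to a reserve home. A success therefore opens at least $B/2$ homes and leaves at least $B/2-1$ open homes empty.

Suppose that at most a tenth of the gates are occupied and at most $N$ homes are open. Then at least $0.9\,\ell N-2N\ge\frac34\ell N$ reserve homes are empty, have an empty gate and have an occupied hub. Hence at least half of the districts are ready, and the next step is a success with probability at least $\ell/(2B)$.

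Starting at time $3N$, take $2N/B+1$ consecutive windows of $B/4$ steps each. They end before time $4N$. The probability that a window has no success, although the above two conditions hold throughout it, is at most $e^{-\ell/8}\le x^{-25}$. There are at most $3x^{18}$ windows. So it is likely that every window has a success until more than $N$ homes are open.

In that case, consecutive successes are separated by at most $B/2-2$ other steps. Thus some open home is always empty after the first success, and no open home closes. Each success opens at least $B/2$ more homes, so more than $N$ homes are open by time $4N$. One of them is then always empty. Consequently $\pi\le2U$ from time $4N$ until someone next enters a gate, which happens only after time $24L$.

\smallskip
\emph{Phase 4: the stages are cleared.} Between times $4N$ and $24L$, nobody enters a shifter, diluter or evictor, and their occupants leave when activated. A given agent avoids activation in this period with probability $O(x^{-24})$. The expected number of cycle homes adjacent to such a remaining agent is at most $\ell N\cdot x^{20}\cdot O(x^{-24})$. The expected number of such agents on evictors is $O(x^{-18}D)$. By Markov's inequality, it is likely that these two numbers are at most $N$ and $D$, respectively.

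\smallskip
\emph{Phase 5: the reserve closes.} By Lemma~\ref{lem:recover}, the price is likely to reach $\theta_1$ within $33L$ steps after time $24L$. Until it does, nobody enters a shifter, diluter, evictor or timer. By Phase 3, someone must enter a gate in the meantime, and the first agent to do so is activated at price at most $2U$. After that step $2U-3+z/D\le2U$, so $z\le3D$. Hence the state in which the price reaches $\theta_1$ is fresh. The total number of steps is at most $3F+24L+33L\le58L$.
\end{proof}

Call a time \emph{segregated} if the $N$ agents of the process have total utility at most $(k+4)N/x$ in the game.

\begin{lemma}\label{lem:run}
From a fresh state at time $0$, it is likely that the first peak occurs between times $x^2N/4$ and $JN$, and that all times from $L$ up to this peak are segregated.
\end{lemma}

\begin{proof}
Let $t_j$ be the first time at which $\pi\ge\theta_j$. Thus $t_1=0$, and $t_{J+1}$ is the first peak. Assume (R1) and (R2). Lemma~\ref{lem:stages} gives $t_{j+1}\le t_j+N$, so $t_{J+1}\le JN$.

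\smallskip
\emph{Length of the run.} It is likely that, for every $i$, all agents on diluters of stage $i$ at time $t_{i+1}$ are activated within the next $\ell N/2$ steps. Indeed, this fails with probability at most $2x^{80}e^{-\ell/2}\le2x^{-20}$. By Lemma~\ref{lem:stages}(i), these diluters are then empty from time $t_{i+1}+\ell N/2$ up to the peak.

Here ``clean'' refers to time $0$. We prove the following two statements together.
\begin{enumerate}
\item[(A$_j$)] For $1\le j\le J$, every clean home of $M_j$ is occupied at some time in $[t_j,t_{j+1}]$.
\item[(B$_i$)] For $1\le i\le J+1-m$, we have $t_{i+m}-t_{i+1}\ge\ell N/2$.
\end{enumerate}
First, (A$_{i+1}$), \dots, (A$_{i+m-1}$) imply (B$_i$). The corresponding groups are distinct and contain at least $(m-1)N/x-N\ge(\ell-2)N$ clean homes. At most $N$ of these are occupied at time $t_{i+1}$, and each step fills at most one. So $t_{i+m}-t_{i+1}\ge(\ell-3)N\ge\ell N/2$.

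Second, the statements (B$_i$) for $i\le j-m$ imply (A$_j$). Let $v$ be a clean home of $M_j$. At time $t_j$, its adjacent shifters of earlier stages are occupied, and its adjacent diluters of earlier stages are empty. This remains so up to the peak. Its neighbors of stages $j$ and later were empty at time $0$, and nobody enters them while $\pi\le\lambda_j$. Hence $c(v)=\lambda_j$ at time $t_j$. As long as $v$ stays empty, we have $\pi\le\lambda_j$ and its cost does not change. Since $\lambda_j<\theta_{j+1}$, it is occupied by time $t_{j+1}$.

Both statements now follow by induction on $j$. Summing (B$_i$) over $i=1,m+1,2m+1,\dots$ gives $t_{J+1}\ge\lfloor J/m\rfloor\,\ell N/2\ge x^2N/4$.

\smallskip
\emph{Welfare during the run.} Let $s_j\in[t_j,t_{j+1}]$ be the first time at which $\pi\ge\lambda_j+4$. Up to that time, nobody has entered an evictor of stage $j$, so at most $D$ of them are occupied. The diluters of stage $j$ therefore cost at most $\lambda_j+3$ at time $s_j$, and so they are all occupied.

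Consider the $q$ agents on the diluters of stage $j$ of one cell at time $s_j$. In expectation, at least $q/(3x)$ of them are not activated in the next $N+L$ steps. By a Chernoff bound and a union bound over $Jx^{59}$ pairs of a stage and a cell, it is likely that this number is always at least $q/(4x)$. Then, throughout $[s_j,s_j+N+L]$, every home of $M_j$ costs at least $10q/(4x)\ge x\sigma$. By Lemma~\ref{lem:embed}, its occupant has utility at most $k/x$.

Now fix a time $t$ with $L\le t\le t_{J+1}$. By (R2), at most $2N/x$ agents were not activated in the last $L$ steps. At most $F\le N/x$ agents are on control sites. Consider any other agent. It was last activated in some step $\tau>t-L$, and $t_j\le\tau-1<t_{j+1}$ for some $j$. By Lemma~\ref{lem:stages}(ii), it is in $M_j$. There are two cases.
\begin{itemize}
\item If $t<t_{j+1}$, then $j$ is determined by $t$, so there are at most $N/x$ such agents.
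\item Otherwise $s_j\le t<\tau+L\le t_{j+1}+L\le s_j+N+L$, so the agent has utility at most $k/x$.
\end{itemize}
The total utility is therefore at most $(k+4)N/x$.
\end{proof}

\subsection{The Price of Sinking}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), leave the anchors empty and let $h=\lceil n/(kB)\rceil$. In each $H_i$, choose $h$ districts. Put agents of type $i+1$ (modulo $k$) on their hubs. Put $n/k-h$ agents of type $i$ on their homes, with at least one in each district. Every agent has utility $1$, so this is an equilibrium with welfare $n$.

For (c), fill the anchors and put all mobile agents on reserve homes of their own copies. All ratios of same-type to different-type neighbors are then at most $2U/\sigma\le1/x$.

For (b), all agents are almost surely activated in finite time, after which Lemma~\ref{lem:embed} applies. Fix a type and divide its site process into \emph{epochs}. An epoch first waits for a peak (Lemma~\ref{lem:recover}), then for a fresh state (Lemma~\ref{lem:reset}), and then for the next peak (Lemma~\ref{lem:run}). If the conclusion of one of these lemmas is violated, the epoch ends at once and \emph{fails}.

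Each epoch has at most $4x^3N$ steps and fails with probability $O(x^{-3})$, conditionally on the past. By the strong law for bounded martingale differences, the upper density of failed epochs is almost surely $O(x^{-3})$. An epoch that does not fail has at least $x^2N/4$ steps. If the previous epoch did not fail either, it starts at a peak, and all but at most $59L$ of its times are segregated. So the upper density of times that are not segregated is almost surely
\[
O\!\left(\frac{L+x^{-3}\cdot x^3N}{x^2N}\right)=O\!\left(\frac{\ln x}{x^2}\right).
\]
Each step of the game is a step of this site process with probability $N/n$, independently of the past. By the same strong law, the bound also holds when time is counted in steps of the game.

Adding up the agents on the anchors and the $k$ site processes, and using $kN\le n$, we conclude that the long-run average welfare is almost surely at most
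\[
kW+k\cdot\frac{(k+4)N}{x}+kN\cdot O\!\left(\frac{\ln x}{x^2}\right)\le\frac{(k+7)\,n}{x}.\qedhere
\]
\end{proof}

By Lemma~\ref{lem:offer}, the dynamics in (b) almost surely never reach an equilibrium. Taking $x$ as large as $n$ allows gives games with $O(n\log n)$ nodes and long-run average utility $O(n^{-1/112})$. Taking $n=kx^{112}$ gives games with maximum degree at most $x^{113}$, so a polynomial dependence on $d$ in Corollary~\ref{cor:upper} is also unavoidable. We can now combine the two bounds.

\begin{theorem}\label{thm:main}
For every $k\ge2$ there is $c>0$ such that the following holds for every $\rho\ge2$ and every positive multiple $n$ of $k$. With $\varphi=\min\{\rho,\ln n\}$,
\[
c\,e^{c\varphi}\ \le\ \PoSink_k(n,\rho)\ \le\ 16\,e^{6\varphi}.
\]
\end{theorem}

\begin{proof}
The upper bound is Corollary~\ref{cor:upper} with $d=n$. For the lower bound, let $x$ be the largest multiple of $10$ with $x\le e^{\varphi/700}$. If $x<\max\{x_0,k\}$, then $\varphi$ is bounded in terms of $k$, and it suffices that the price of sinking is at least $1$.

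Otherwise $n\ge x^{700}\ge kx^{112}$ and $700\ln x\le\rho$, so Theorem~\ref{thm:lower} applies. Its game has $\OPT=n$. Since welfare is bounded, part (b) and Fatou's lemma give $\limsup_T\ASW_T\le(k+7)n/x$. The price of sinking is therefore at least $x/(k+7)\ge e^{\varphi/700}/(2k+14)$.
\end{proof}

\section{Open Problems}
Our bounds match only up to constant factors in the exponent. Without any restriction on the number of nodes, the worst-case price of sinking for a fixed number of symmetric types lies between $\Omega(n^{1/112})$ and $O(n)$. What is the right power of $n$? The constants in Corollary~\ref{cor:upper} are also likely to be far from the truth on grids and on topologies with few empty nodes.

Theorem~\ref{thm:lower} fixes the initial positions of a small fraction of the agents. Can diversity-seeking agents segregate when all of them start at uniformly random nodes, as in Schelling's experiments? It would also be interesting to determine the price of sinking when one type is much larger than the others, and for variety-seeking agents. Finally, spiders are not potential games in general, but they may still be weakly acyclic.

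\end{document}
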